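\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Lower bounds for recoverable robust representatives selection under a continuous budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we examine how far one can improve the $O(n^5m^3)$-time algorithm of Jackiewicz, Kasperski and Zieli\'nski for recoverable robust representatives selection under a continuous budget. Here one item is chosen from each of $n$ sets of size $m$, and at least $r$ of the chosen items must be kept in the second stage. Our main result is unconditional. For every fixed $n\geq 4$ and $1\leq r\leq n-1$, the smallest linear program that solves the problem exactly, with the data entering only the objective and entering it linearly, has $\Theta(m^3)$ inequalities. We also show that, for $r=\lceil n/2\rceil$, every data-independent layered network that solves the problem by processing the sets in a fixed order has $\Omega(n^5m^3)$ arcs. This matches the known algorithm in both parameters. Finally, under the Strong Exponential Time Hypothesis, no algorithm runs in $g(n)\,m^{2-\varepsilon}$ time, for any function $g$ and any $\varepsilon>0$.
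\end{abstract}

\section{Problem formulation}

Consider $n$ disjoint sets $\mathcal{T}_1,\dots,\mathcal{T}_n$ of $m$ items each. Write $N=nm$, $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. A solution picks one item from every set, so the solutions form the set
$$\mathbb{X}=\Big\{\pmb{x}\in\{0,1\}^N:\ \sum_{j\in[m]}x_{ij}=1,\ i\in[n]\Big\}.$$
Item $j$ of $\mathcal{T}_i$ has a first-stage cost $C_{ij}$, a nominal second-stage cost $\underline{c}_{ij}$ and a maximum deviation~$\Delta_{ij}$. Together with a budget $\Gamma$, these numbers make up the \emph{data} $\pmb{d}=(\pmb{C},\underline{\pmb{c}},\pmb{\Delta},\Gamma)\in\Rset_+^{3N+1}$. After a first-stage solution has been fixed, an adversary picks a scenario from
$$\mathcal{U}(\Gamma)=\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{0}\leq\pmb{\delta}\leq\pmb{\Delta},\ \|\pmb{\delta}\|_1\leq\Gamma\}.$$
The solution may then be changed, provided that at least $r$ of its items are kept. This gives the \emph{Recoverable Robust Representatives Selection} problem:
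\begin{equation*}
\text{RR-RS:}\qquad \opt(\pmb{d})=\min_{\pmb{x}\in\mathbb{X}}\Big(\pmb{C}^T\pmb{x}+\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\ \min_{\pmb{y}\in\mathbb{X}:\ \pmb{x}^T\pmb{y}\geq r}\pmb{c}^T\pmb{y}\Big).
\end{equation*}

Besides general algorithms, we study two ways of solving RR-RS. A \emph{linear formulation} is a polyhedron $Q$ with an affine map $\pi:Q\to\Rset^{3N+1}$, both depending only on $n$, $m$ and $r$, such that
$$\opt(\pmb{d})=\min_{\pmb{q}\in Q}\pmb{d}^T\pi(\pmb{q})\qquad\text{for all }\pmb{d}\geq\pmb{0}.$$
Its \emph{size} is the number of inequalities describing $Q$. Variables and equations are not counted, and the coefficients may be arbitrary reals.

A \emph{layered network} is a digraph, depending only on $n$, $m$ and $r$, with node layers $V_0,\dots,V_n$. The layer $V_0$ consists of a source, $V_n$ consists of a sink, and each arc goes from some $V_{i-1}$ to $V_i$. Parallel arcs are allowed. The length of an arc entering $V_i$ may be any function of $\Gamma$ and the data of the items in $\mathcal{T}_i$. For all $\pmb{d}\geq\pmb{0}$, a shortest source--sink path must have length $\opt(\pmb{d})$.

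Let us recall what is known. Under a discrete budget, RR-RS is NP-hard~\cite{GLW22}. Under the continuous budget, the related problem of selecting $p$ items from a single set is polynomially solvable~\cite{CGKZ18}. The complexity of the two-stage variants, in which a partial solution is completed in the second stage, has been classified in~\cite{GHW26}. The work closest to ours is that of Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ26}, who solved RR-RS in $O(n^5m^3)$ time. They showed that the dual variable $\beta$ of the budget constraint has $O(n^2m)$ candidate values, and for each value they computed a shortest path in a digraph with $O(n^3m^2)$ arcs. When the deviations are unbounded, the running time they obtain is only linear in the set size. It is thus natural to ask whether the factor $m^3$ is needed and, in particular, whether work can be shared between different values of $\beta$. We are not aware of any earlier superlinear lower bound for RR-RS under the continuous budget.

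In this paper, we prove the following three results.
\begin{enumerate}[(1)]
\item For $n\geq4$, $m\geq 10$ and $1\leq r\leq n-1$, every linear formulation has size $\Omega(rm^3+r^2m^2)$, and there is one of size $O(n^5m^3)$. For fixed $n$, the optimal size is therefore $\Theta(m^3)$ (Theorem~\ref{thmlp}).
\item For large $n$, $m\geq10$ and $r=\lceil n/2\rceil$, every layered network has $\Omega(n^5m^3)$ arcs. Hence the network of~\cite{JKZ26} is optimal up to a constant factor (Theorem~\ref{thmnet}).
\item Under the Strong Exponential Time Hypothesis (SETH), no algorithm has an exponent of $m$ below~$2$, whatever its dependence on $n$, even for $r=n-1$ (Theorem~\ref{thmseth}).
\end{enumerate}
The first of these is the main result. It uses the rectangle covering method of Yannakakis~\cite{Y91}; for a recent polynomial lower bound of the same kind, concerning spanning trees, see~\cite{ST26}. The simplest form of this method, a fooling set, never gives more than about the square of the dimension~\cite{FKPT13}, which is $O(N^2)$ here. We reach $\Omega(N^3)$ with four sets. One of them moves $\beta$ through $\Omega(m)$ values, and the other three encode an equation $v_1+v_2+v_3=\mathrm{const}$ with $\Omega(m^2)$ solutions. A probabilistic argument then shows that, on average, one inequality takes care of only a constant number of the $\Omega(m^3)$ combinations.

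\section{Linear formulation for RR-RS}
\label{secup}

In this section, we turn the algorithm of~\cite{JKZ26} into a linear formulation. Let $\mathbb{F}$ be the set of all vectors $\pmb{z}=(\pmb{x},\pmb{y},\pmb{\alpha},\beta)\in\Rset_+^{3N+1}$ such that
$$\pmb{x}\in\mathbb{X},\qquad \pmb{x}^T\pmb{y}\geq r,\qquad \sum_{j\in[m]}y_{ij}=1\quad(i\in[n]),\qquad y_{ij}\leq\alpha_{ij}+\beta\quad(i\in[n],\ j\in[m]).$$
We use two facts from~\cite{JKZ26}. The first one~\cite[Section~2]{JKZ26} is the mixed integer program
\begin{equation}
\label{mip}
\opt(\pmb{d})=\min_{\pmb{z}\in\mathbb{F}}\pmb{d}^T\pmb{z}.
\end{equation}
In particular, every extended formulation of the convex hull of $\mathbb{F}$ is a linear formulation in our sense. The second fact~\cite[Lemma~2]{JKZ26} is needed only in this section. There is a set $\mathcal{B}\subset[0,1]$ of $O(n^2m)$ numbers, independent of the data, such that~\eqref{mip} always has an optimal solution with $\beta\in\mathcal{B}$ and with all $y_{ij}$ in
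$$\mathcal{Y}^\beta=\big(\{0,\beta\}\cup\{1-\ell\beta:\ \ell=0,\dots,m-1\}\big)\cap[0,1].$$
Clearly, we may also assume that $\alpha_{ij}=(y_{ij}-\beta)^+$ in this solution.

Let $G$ be the union of the digraphs constructed in~\cite{JKZ26}. Its nodes in layer $i$ are the pairs $(\beta,L)$, where $\beta\in\mathcal{B}$ and $L$ is a sum of $i$ numbers from $\mathcal{Y}^\beta$. For each $\gamma\in\mathcal{Y}^\beta$, an arc of \emph{type} $(i,\beta,\gamma)$ goes from $(\beta,L)$ in layer $i-1$ to $(\beta,L+\gamma)$ in layer $i$. The nodes of layer $0$ are merged into the source. The nodes of layer $n$ with $L\geq r$ are merged into the sink, and the other nodes of this layer are deleted. For each $\beta$, a layer has $O(n^2m)$ nodes, so $G$ has $O(n^5m^3)$ arcs.

We apply the standard flow and disjunctive constructions~\cite{B79,MRC90} to $G$. The only point that needs care is to spend no more than $O(m)$ inequalities on each type.

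\begin{lemma}
\label{lemup}
RR-RS has a layered network with $O(n^5m^3)$ arcs and a linear formulation of size $O(n^5m^3)$.
\end{lemma}
\begin{proof}
Fix $\beta$ and $\gamma$. Put $\ell=\lfloor(1-\gamma)/\beta\rfloor$ and $\rho=1-\gamma-\ell\beta$ if $\beta>0$, and $\ell=\rho=0$ otherwise. Let $P^{\beta,\gamma}$ be the polytope of all $(\pmb{x},\pmb{y},\pmb{\alpha},\pmb{u},\pmb{u}',\overline{\pmb{y}})\in\Rset_+^{6m}$ satisfying
\begin{align}
&\textstyle\sum_j x_j=1,\qquad \sum_j u_j\leq\ell,\qquad \sum_j u'_j\leq1,\qquad x_j+u_j+u'_j\leq1\quad(j\in[m]),\label{loc1}\\
&\textstyle\sum_j y_j=1,\qquad \pmb{y}=\gamma\pmb{x}+\beta\pmb{u}+\rho\pmb{u}'+\overline{\pmb{y}},\qquad \pmb{\alpha}=(\gamma-\beta)^+\pmb{x}+\overline{\pmb{y}}.\nonumber
\end{align}
It has the following two properties.

(a) \emph{Every linear function has a minimizer over $P^{\beta,\gamma}$ in which $x_p=1$ and $y_p\geq\gamma$ for some $p$, and $y_j\leq\alpha_j+\beta$ for all $j$.} Indeed, the sum of the entries of $\overline{\pmb{y}}$ must be $1-\gamma-\beta\sum_ju_j-\rho\sum_ju'_j$, which is nonnegative by~\eqref{loc1}. It is optimal to put this amount on a cheapest coordinate. What remains is an affine function over~\eqref{loc1}. The matrix of this system is the incidence matrix of a bipartite graph, so there is a minimizer with integral $\pmb{x},\pmb{u},\pmb{u}'$. Since $\rho\leq\beta$, it has the required form.

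(b) \emph{If $\pmb{x}$ is the $p$th unit vector, $\pmb{y}\geq\pmb{0}$, $\sum_jy_j=1$, $y_p=\gamma$ and $\alpha_j=(y_j-\beta)^+$ for all $j$, then $(\pmb{x},\pmb{y},\pmb{\alpha})$ extends to a point of $P^{\beta,\gamma}$.} Set $\overline{y}_p=0$ and $\overline{y}_j=\alpha_j$ for $j\neq p$. The vector $(\min\{y_j,\beta\})_{j\neq p}$ lies in the part of $[0,\beta]^{m-1}$ where the coordinates sum to at most $1-\gamma$. Each vertex of this polytope has at most $\ell$ entries equal to $\beta$, at most one further entry equal to $\rho$, and zeros elsewhere. A convex combination of the vertices gives $\pmb{u}$ and $\pmb{u}'$.

Let the length of an arc of type $(i,\beta,\gamma)$ be the minimum of $\sum_j(C_{ij}x_j+\underline{c}_{ij}y_j+\Delta_{ij}\alpha_j)$ over $P^{\beta,\gamma}$, increased by $\beta\Gamma$ if $i=1$. By~(a), every source--sink path yields a point of $\mathbb{F}$ whose cost is the length of the path. By~(b) and the second fact above, some path has length at most $\opt(\pmb{d})$. Thus $G$ is a layered network for RR-RS.

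To define $Q$, take a unit source--sink flow in $G$ and let $\mu_{i,\beta,\gamma}$ be the total flow on the arcs of type $(i,\beta,\gamma)$. For every type, add a block of variables that lies in $\mu_{i,\beta,\gamma}P^{\beta,\gamma}$. This is expressed by multiplying the constant terms in the description of $P^{\beta,\gamma}$ by $\mu_{i,\beta,\gamma}$. For each $i$, the map $\pi$ adds up the parts $(\pmb{x},\pmb{y},\pmb{\alpha})$ of the blocks with index $i$, and its last coordinate is $\sum_{\beta,\gamma}\beta\mu_{1,\beta,\gamma}$. Minimizing $\pmb{d}^T\pi$ first over the blocks leaves the shortest path problem above. There are $O(n^3m^2)$ types, so the size is $O(n^5m^3)$.
\end{proof}

\section{Adversarial problems with an explicit solution}

All three lower bounds use one family of instances. From now on, $M=\lfloor m/5\rfloor\geq2$. A \emph{scheme} declares each set to be \emph{regular} or \emph{idle}. If $R\subseteq[n]$ indexes the regular sets and $k=|R|-r$, then we require that
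$$1\leq k\leq 3r.$$
In each regular set, between $1$ and $M$ items are called \emph{options}, and every option $o$ has a \emph{weight} $w(o)\in\{3M+1,\dots,4M\}$. The remaining items of the set, of which there are at least $4M$, are called \emph{spares}.

A \emph{choice} $\pmb{o}=(o_i)_{i\in R}$ consists of one option from each regular set. Write $w_i=w(o_i)$ and $s=s(\pmb{o})=\sum_{i\in R}w_i$. Since $4(k-1)\leq3(|R|-1)$ and $k\leq|R|-1$, we have
\begin{equation}
\label{room}
k(w_i+1)\leq w_i+4M(k-1)+k\leq w_i+(|R|-1)(3M+1)\leq s.
\end{equation}
With a choice we associate a point $\pmb{z}(\pmb{o})=(\pmb{x},\pmb{y},\pmb{\alpha},\beta)$, in which $\beta=k/s$.
\begin{itemize}
\item In a regular set, $\pmb{x}$ selects $o_i$. The vector $\pmb{y}$ equals $\beta$ on the first $w_i$ spares and $1-w_i\beta$ on $o_i$. The latter value is at least $\beta$ by~\eqref{room}.
\item In an idle set, $\pmb{x}$ selects item~$1$ and $\pmb{y}$ equals $1$ on item~$2$.
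\end{itemize}
All other entries of $\pmb{y}$ are zero, and $\alpha_{ij}=(y_{ij}-\beta)^+$. As $\pmb{x}^T\pmb{y}=|R|-\beta s=r$, we get $\pmb{z}(\pmb{o})\in\mathbb{F}$. Note that this point depends on the scheme but not on any costs.

Now assign to every option $o$ two numbers $a(o),b(o)\in[-U,U]$, where $U\geq1$. Let
$$D=(16M^2+2)U,\qquad \Lambda=D+(8M+2)U,\qquad K=(n+r)\Lambda,\qquad \Gamma=nD,$$
and define the remaining data as follows.
\begin{center}
\begin{tabular}{l|ccc}
item & $C$ & $\underline{c}$ & $\Delta$\\ \hline
option $o$ of weight $w$ & $\Lambda-2wU+a(o)$ & $\Lambda+2wU-\Delta$ & $D-w^2U-b(o)$\\
$j$th spare & $2K$ & $(2j-1)U$ & $D$\\
item $1$ of an idle set & $\Lambda-D-U$ & $2\Lambda$ & $D$\\
item $2$ of an idle set & $2K$ & $U$ & $D$\\
other items of an idle set & $2K$ & $2\Lambda$ & $D$
\end{tabular}
\end{center}
Every option has $U\leq\Delta\leq D$ and hence $\underline{c}\geq(8M+2)U$. All the data are strictly positive. Once $n$, $m$, $r$ and $U$ are fixed, so are $K$ and $\Gamma$, and the data of a set depend only on its own options.

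\begin{lemma}
\label{lemadv}
For the data $\pmb{d}$ defined above and for every choice $\pmb{o}$,
\begin{equation}
\label{value}
\pmb{d}^T\pmb{z}(\pmb{o})=K+\sum_{i\in R}a(o_i)+\frac{k}{s(\pmb{o})}\sum_{i\in R}b(o_i).
\end{equation}
Moreover, $\opt(\pmb{d})$ is the minimum of~\eqref{value} over all choices.
\end{lemma}
\begin{proof}
Fix $\pmb{o}$ and let $\pmb{x}$ be the first-stage part of $\pmb{z}(\pmb{o})$. Put $\epsilon=\sum_{i\in R}b(o_i)/s\in[-U,U]$ and $\lambda=\Lambda-\epsilon>0$. Let $h_i=2w_iU+\epsilon$ for regular sets and $h_i=U+D$ for idle sets.

We construct a scenario $\pmb{c}=\underline{\pmb{c}}+\pmb{\delta}$. The costs of all the options $o_i$, and of item~$2$ in every idle set, are raised to their upper bounds. In a regular set $\mathcal{T}_i$, the costs of the first $w_i$ spares are raised to $h_i$. Each of the latter deviations lies in $[0,2w_iU]\subseteq[0,D]$, and together they amount to $w_ih_i-w_i^2U=w_i^2U+w_i\epsilon$. So a regular set uses $D-b(o_i)+w_i\epsilon$ units of the budget, and an idle set uses $D$ units. By the definition of $\epsilon$, the total is exactly $\Gamma$.

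From the table we see that
\begin{equation}
\label{level}
c_{ij}\geq h_i+\lambda x_{ij}\qquad\text{for all }i\in[n],\ j\in[m].
\end{equation}
Equality holds for the options $o_i$, for the first $w_i$ spares, and for item~$2$ of the idle sets. Consequently, every $(\pmb{x},\pmb{y},\pmb{\alpha},\beta)\in\mathbb{F}$ with this $\pmb{x}$ satisfies
$$\underline{\pmb{c}}^T\pmb{y}+\pmb{\Delta}^T\pmb{\alpha}+\Gamma\beta\ \geq\ \underline{\pmb{c}}^T\pmb{y}+\sum_{i,j}\delta_{ij}(\alpha_{ij}+\beta)\ \geq\ \pmb{c}^T\pmb{y}\ \geq\ \sum_{i\in[n]}h_i+\lambda r.$$
All three inequalities are tight at $\pmb{z}(\pmb{o})$. For the first, $\alpha_{ij}>0$ only if $\delta_{ij}=\Delta_{ij}$. For the second, $\delta_{ij}>0$ only if $y_{ij}=\alpha_{ij}+\beta$. For the third, $y_{ij}>0$ only if~\eqref{level} is tight, and $\pmb{x}^T\pmb{y}=r$. Hence $\pmb{z}(\pmb{o})$ is optimal for the given $\pmb{x}$, and its cost is
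$$\pmb{C}^T\pmb{x}+\sum_{i\in[n]}h_i+\lambda r=n\Lambda+\sum_{i\in R}a(o_i)+|R|\epsilon+r(\Lambda-\epsilon)=K+\sum_{i\in R}a(o_i)+k\epsilon.$$
This proves~\eqref{value}. The value is at most $K+2nU<2K$, whereas a first-stage solution that does not come from a choice costs at least $2K$. The lemma now follows from~\eqref{mip}.
\end{proof}

Call a function of the choice \emph{separable} if it is a sum of functions of the single options $o_i$. Constants and $s$ are examples. Call it \emph{admissible} if it has the form $\Phi=sA+B$ with $A$ and $B$ separable. Taking the terms of $A$ as $a$ and the terms of $B/k$ as $b$, we obtain for each admissible $\Phi$ positive data $\pmb{d}$ and a number $K$ such that
\begin{equation}
\label{adm}
\pmb{d}^T\pmb{z}(\pmb{o})=K+\frac{\Phi(\pmb{o})}{s(\pmb{o})}\quad\text{for all }\pmb{o},\qquad\quad \opt(\pmb{d})=K+\min_{\pmb{o}}\frac{\Phi(\pmb{o})}{s(\pmb{o})}.
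\end{equation}

\section{Lower bound for linear formulations of RR-RS}

We begin with the covering argument of Yannakakis~\cite{Y91}, adapted to our definition.

\begin{lemma}
\label{lemcov}
Suppose that RR-RS has a linear formulation of size $f$, and fix a scheme. Then there are sets of choices $\mathcal{O}_0,\dots,\mathcal{O}_f$ such that, for every admissible $\Phi\geq0$, the set $\{\pmb{o}:\Phi(\pmb{o})>0\}$ is a union of some of them.
\end{lemma}
\begin{proof}
We first show that $\pmb{z}(\pmb{o})\in\pi(Q)$ for every choice. If $\pmb{z}(\pmb{o})$ were outside the polyhedron $\pi(Q)+\Rset_+^{3N+1}$, a separating hyperplane would give $\pmb{d}\geq\pmb{0}$ with $\pmb{d}^T\pmb{z}(\pmb{o})<\opt(\pmb{d})$, contrary to~\eqref{mip}. So $\pi(\pmb{q}(\pmb{o}))\leq\pmb{z}(\pmb{o})$ for some $\pmb{q}(\pmb{o})\in Q$. Applying~\eqref{adm} to the zero function, we get strictly positive data with $\pmb{d}^T\pmb{z}(\pmb{o})=\opt(\pmb{d})\leq\pmb{d}^T\pi(\pmb{q}(\pmb{o}))$. Therefore $\pi(\pmb{q}(\pmb{o}))=\pmb{z}(\pmb{o})$.

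Let $\sigma_1(\pmb{q})\geq0,\dots,\sigma_f(\pmb{q})\geq0$ be the inequalities of $Q$, let $\sigma_0\equiv1$, and put $\mathcal{O}_l=\{\pmb{o}:\sigma_l(\pmb{q}(\pmb{o}))>0\}$. Given $\Phi\geq0$, take $\pmb{d}$ and $K$ from~\eqref{adm}. The affine function $\pmb{d}^T\pi(\pmb{q})-K$ is nonnegative on $Q$. By linear programming duality, it equals $\sum_{l=0}^f\mu_l\sigma_l(\pmb{q})$ on $Q$ for some $\mu_l\geq0$. Hence $\Phi$ is positive exactly on the union of the sets $\mathcal{O}_l$ with $\mu_l>0$.
\end{proof}

We now divide the regular sets into $J\geq1$ \emph{clock sets} and the remaining \emph{core sets}. The $j$th clock set has the options $\tau_j\in\{0,\dots,M-1\}$, with weights $3M+1+\tau_j$. A \emph{core choice} $v$ consists of one option from each core set, and $u(v)$ denotes its total weight. Fix a number $u_0$ and let $\mathcal{V}=\{v:u(v)=u_0\}$.

A \emph{test} is given by a set of \emph{forbidden} core options and a separable function $S$ of the core choice, such that $S(v)\in\{0,1\}$ for every $v\in\mathcal{V}$ without forbidden options. We identify the test with the map $\omega:\mathcal{V}\to\{0,1,*\}$ that equals $S(v)$ for such $v$ and $*$ otherwise. A \emph{list} is a sequence of distinct elements of $\mathcal{V}$. It is \emph{sorted} by $\omega$ if no element of value $1$ precedes an element of value $0$.

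The next lemma is the source of the factor that corresponds to the enumeration of $\beta$.

\begin{lemma}
\label{lemlist}
If RR-RS has a linear formulation of size $f$, then there are lists $Y_0,\dots,Y_f$ with the following property. For every test $\omega$ and every $v\in\mathcal{V}$ with $\omega(v)=1$, there are at least $J(M-1)+1$ indices $l$ such that $Y_l$ contains $v$ and is sorted by $\omega$.
\end{lemma}
\begin{proof}
Consider the separable functions
$$t=\sum_{j\in[J]}\tau_j,\qquad H=\sum_{j\in[J]}\big(\tau_j^2+2(j-1)(M-1)\tau_j\big),\qquad \hat{t}=s-J(3M+1)-u_0.$$
We have $\hat{t}=t+u-u_0$ and
$$H-t^2=2\sum_{j'<j}(M-1-\tau_{j'})\tau_j\geq0.$$
Equality holds exactly when $\tau_j>0$ implies $\tau_{j'}=M-1$ for all $j'<j$. Call such a setting of the clock sets \emph{standard}. There is exactly one standard setting for each $t\in\{0,\dots,J(M-1)\}$. We write $(v,t)$ for the choice made up of this setting and of $v\in\mathcal{V}$.

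Take the sets $\mathcal{O}_l$ from Lemma~\ref{lemcov}. The list $Y_l$ consists of all $v\in\mathcal{V}$ such that $(v,t)\in\mathcal{O}_l$ for some~$t$. Let $t_l(v)$ be the smallest such $t$, and order $Y_l$ by nondecreasing $t_l(v)$, breaking ties arbitrarily.

Fix a test $\omega$ and let $F$ be the number of forbidden options in a choice. Since $\hat{t}$ differs from $s$ by a constant, its product with any separable function is admissible. So the function
$$\Psi=\hat{t}(\hat{t}-2t)+H+F=(u-u_0)^2+(H-t^2)+F$$
is admissible. It is nonnegative and vanishes exactly on the choices $(v,t)$ with $\omega(v)\neq*$.

Next, fix a threshold $\theta\in\{0,\dots,J(M-1)\}$ and let $\chi(t)=(\theta-\frac12-t)^+$. The separable function
$$\overline{\chi}=\chi(0)+\sum_{j\in[J]}\Big(\chi\big((j-1)(M-1)+\tau_j\big)-\chi\big((j-1)(M-1)\big)\Big)$$
telescopes to $\chi(t)$ on standard settings. Define the admissible function
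$$\Phi=\big(\hat{t}-\theta+\tfrac12\big)S+\overline{\chi}+L\Psi,$$
where $L$ is so large that $\Phi>0$ whenever $\Psi>0$. On the remaining choices,
\begin{equation}
\label{phi}
\Phi(v,t)=\begin{cases}(t-\theta+\frac12)\,\omega(v)&\text{if }t\geq\theta,\\[2pt] (\theta-\frac12-t)\,(1-\omega(v))&\text{if }t<\theta.\end{cases}
\end{equation}
Thus $\Phi\geq0$.

Suppose that $\omega(v)=1$. Then $\Phi(v,\theta)>0$, so some $\mathcal{O}_l$ contains $(v,\theta)$ and no zero of $\Phi$. By~\eqref{phi}, an element $v'$ of $Y_l$ has $t_l(v')<\theta$ if $\omega(v')=0$, and $t_l(v')\geq\theta$ if $\omega(v')=1$. Hence $Y_l$ is sorted by $\omega$, and $t_l(v)=\theta$. The last equality shows that different thresholds give different indices~$l$.
\end{proof}

It remains to find tests for which a single list is of little use. We take three core sets. The $i$th of them has the options $v_i\in[M]$, with weights $3M+v_i$. For $u_0=10M+2$ we get
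\begin{equation}
\label{core}
\mathcal{V}=\{v\in[M]^3:\ v_1+v_2+v_3=M+2\},\qquad |\mathcal{V}|=M(M+1)/2.
\end{equation}
The proof below borrows two classical devices. A progression-free set keeps colour classes from mixing, as in~\cite{RS78}, and sums of fractional parts provide integer-valued separable functions, as in Gomory's cuts~\cite{G58}.

\begin{lemma}
\label{lemtest}
There are absolute constants $c_1,c_2>0$ such that, for the core~\eqref{core}, there exist a random test $\omega$ and a random set $X\subseteq\omega^{-1}(1)$ with the following properties:
\begin{enumerate}[(i)]
\item $\Pr[v\in X]\geq c_1$ for every $v\in\mathcal{V}$;
\item $\mathbb{E}\big[\,|X\cap Y|\cdot\mathbf{1}[Y\text{ is sorted by }\omega]\,\big]\leq c_2$ for every list $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbb{T}=\Rset/\Zset$ and let $\{\cdot\}\in[0,1)$ denote the fractional part. We identify the group $\mathbb{G}=\{p\in\mathbb{T}^3:p_1+p_2+p_3=0\}$ with $\mathbb{T}^2$ through the first two coordinates. Fix $v^0\in\mathcal{V}$, draw $\eta\in\mathbb{G}$ and $\phi\in\mathbb{T}$ uniformly and independently, and put
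$$\xi(v)=\eta+\phi\,(v-v^0).$$
The $i$th coordinate of $\xi(v)$ depends only on the option $v_i$, and we denote it by $\xi_i(v_i)$. For each $v\in\mathcal{V}$, the pair $(\xi(v),\phi)$ is uniform on $\mathbb{G}\times\mathbb{T}$. In particular, the distribution of the map $\xi$ does not depend on $v^0$. Let $\zeta$ be an independent copy of $\xi$.

\emph{The test.} For $h\in\{0,1,3\}$, let $p^h=(h,h,-2h)/7\in\mathbb{G}$. An option $v_i$ gets \emph{colour} $h$ if $\xi_i(v_i)$ is at distance less than $1/21$ from $p^h_i$ in $\mathbb{T}$. It gets at most one colour, and we forbid the options that get none. Suppose that the options of $v\in\mathcal{V}$ have colours $h_1,h_2,h_3$. Then $(h_1+h_2-2h_3)/7$ is at distance less than $1/7$ from $0$, so $h_1+h_2\equiv2h_3\pmod 7$. The sums of two distinct colours are $1,3,4$ and the doubled colours are $0,2,6$. Hence $h_1=h_2=h_3$, and we call this the colour of $v$.

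An option $v_i$ of colour $0$, $1$ or $3$ contributes $0$, $\frac13$ or $\{\zeta_i(v_i)\}-\frac13$ to $S$, respectively. Forbidden options contribute $0$. Thus $S(v)=0$ if $v$ has colour $0$, and $S(v)=1$ if it has colour~$1$. If $v$ has colour~$3$, then $S(v)$ equals
$$\kappa(v)=\{\zeta_1(v_1)\}+\{\zeta_2(v_2)\}+\{\zeta_3(v_3)\}-1.$$
This number is $0$ or $1$ unless $\zeta(v)=0$, which has probability zero. So almost surely we have defined a test $\omega$.

Let $X$ be the set of all $v\in\mathcal{V}$ of colour $3$ for which the three numbers $\{\zeta_i(v_i)\}$ lie in $[\frac12,\frac34]$. Their sum is then $2$, so $\omega(v)=1$. The event $v\in X$ occurs whenever $\xi(v)$ and $\zeta(v)$ fall into fixed neighbourhoods of $p^3$ and $(\frac23,\frac23,\frac23)$ in $\mathbb{G}$. This proves~(i).

We prove~(ii) in two steps. The map $\xi$ will penalize lists that are spread over many lines, and the map $\zeta$ will penalize lists that have many points on one line.

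\emph{Step 1: Points on different lines.} Let $B\subset\mathbb{G}$ be the open set of points whose three coordinates are at distance less than $1/21$ from $0$. There is a real trigonometric polynomial $g$ on $\mathbb{G}$ with mean~$1$ and with $g\leq0$ outside $B$. To obtain it, take a continuous function of mean $2$ that equals $-1$ outside $B$, approximate it uniformly within $1$ by the Weierstrass theorem, and rescale. The polynomial $g$ does not depend on $M$. Let $\sigma^2$ be its variance and let $\mathcal{K}\subset\Zset^2\setminus\{0\}$ be the finite set of its nonzero frequencies. A \emph{line} is a set of the form $\{v\in\mathcal{V}:e_1v_1+e_2v_2=\mathrm{const}\}$ with $e\in\mathcal{K}$.

Suppose that $v$ and $v'$ lie on no common line. Then, for all $e,e'\in\mathcal{K}$,
$$\mathbb{E}\exp\big(2\pi\mathrm{i}\,(e\cdot\xi(v)-e'\cdot\xi(v'))\big)=0.$$
For $e\neq e'$ this follows by averaging over $\eta$, and for $e=e'$ by averaging over $\phi$. So $g(\xi(v)-p^h)$ and $g(\xi(v')-p^h)$ are uncorrelated. Let $Z'\subseteq\mathcal{V}$ be a nonempty set with no two points on a common line. The sum $\sum_{v\in Z'}g(\xi(v)-p^h)$ has mean $|Z'|$ and variance $\sigma^2|Z'|$, and it is nonpositive if no point of $Z'$ has colour $h$. By Chebyshev's inequality,
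\begin{equation}
\label{cheb}
\Pr[\text{no point of }Z'\text{ has colour }h]\leq\sigma^2/|Z'|.
\end{equation}

Now let $Y$ be a nonempty list. Take an inclusion-wise maximal sublist $Z$ with no two points on a common line, and let $\nu=|Z|$. By maximality, $Y$ is covered by at most $|\mathcal{K}|\nu$ lines. Let $\mathcal{A}$ be the event that the first $\lceil\nu/2\rceil$ points of $Z$ include none of colour $1$, or the last $\lceil\nu/2\rceil$ points include none of colour $0$. This event depends only on $\xi$, and it occurs whenever $Y$ is sorted by $\omega$. By~\eqref{cheb}, $\Pr[\mathcal{A}]\leq4\sigma^2/\nu$.

\emph{Step 2: Points on one line.} Fix $\xi$ and a line. Let $Y'$ be the sublist of $Y$ formed by the points of colour $3$ on this line. We claim that
\begin{equation}
\label{line}
\mathbb{E}_\zeta\big[\,|X\cap Y'|\cdot\mathbf{1}[Y'\text{ is sorted by }\omega]\,\big]\leq8.
\end{equation}
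Assume that $\nu'=|Y'|\geq1$. The points of $Y'$ can be written as $v^1+j\iota$ with distinct integers $j$, where $v^1\in Y'$ and $\iota\in\Zset^3$ is a nonzero vector with coordinate sum $0$. At most one coordinate of $\iota$ is zero. Without changing the distribution of $\zeta$ on $Y'$, we can generate it as
$$\zeta(v^1+j\iota)=p+(\psi+j\phi')\,\iota,$$
where $p\in\mathbb{G}$ and $\psi,\phi'\in\mathbb{T}$ are uniform and independent.

The elements $\psi+j\phi'$ of $\mathbb{T}$ are uniform and pairwise independent. So, given $p$, the values $\omega(v)=\kappa(v)$ for $v\in Y'$ are pairwise independent $0$--$1$ variables with a common mean $\mu$. A coordinate with $\iota_i\neq0$ has a fractional part of mean $\frac12$. Therefore $\mu=\frac12$ if $\iota$ has no zero coordinate, and $\mu=\{p_i\}$ if $\iota_i=0$. In the latter case $\zeta_i=p_i$ throughout $Y'$. It follows that $X\cap Y'$ is empty unless $\mu\in[\frac12,\frac34]$.

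Let $p$ be such that $\mu\in[\frac12,\frac34]$. If $Y'$ is sorted, then its first $\lceil\nu'/2\rceil$ values are all $0$ or its last $\lceil\nu'/2\rceil$ values are all $1$. By Chebyshev's inequality, the probability of this is at most
$$\Big(\frac{1-\mu}{\mu}+\frac{\mu}{1-\mu}\Big)\frac{2}{\nu'}\leq\frac{8}{\nu'}.$$
Since $|X\cap Y'|\leq\nu'$, inequality~\eqref{line} follows.

A sublist of a sorted list is sorted. Summing~\eqref{line} over the lines that cover $Y$, we see that the expectation in~(ii), conditioned on $\xi$, is at most $8|\mathcal{K}|\nu$. It is zero outside $\mathcal{A}$. The unconditional expectation is thus at most $(4\sigma^2/\nu)\cdot8|\mathcal{K}|\nu=32\sigma^2|\mathcal{K}|$, which we take as $c_2$.
\end{proof}

We can now bound the size $f$ of a linear formulation. Let $n\geq4$ and $1\leq r\leq n-1$. Make $|R|=\max\{4,r+1\}$ sets regular and the others idle, so that $1\leq k\leq3\leq3r$.

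First, use the core~\eqref{core} and $J=|R|-3\geq r/3$ clock sets. By Lemma~\ref{lemlist}, the test of Lemma~\ref{lemtest} satisfies
$$\big(J(M-1)+1\big)\,|X|\leq\sum_{l=0}^f|X\cap Y_l|\cdot\mathbf{1}[Y_l\text{ is sorted by }\omega].$$
The lists do not depend on the test. Taking expectations, we obtain
$$f+1\geq\frac{c_1}{c_2}\big(J(M-1)+1\big)\frac{M(M+1)}{2}=\Omega(rm^3).$$

Second, use $J=\lfloor|R|/2\rfloor$ clock sets and $\lceil|R|/2\rceil$ core sets. Each core set has the options $1,\dots,M$, all of weight $4M$, and $\mathcal{V}$ consists of all core choices. For a core set $i$ and an option $j\geq2$, let $v^{ij}$ pick option $j$ in set $i$ and option $1$ elsewhere. Let $\omega^{ij}(v)=\mathbf{1}[v_i=j]$, which is a test with no forbidden options. If a list contains $v^{ij}$ and is sorted by $\omega^{ij}$, then $v^{ij}$ is the last point of the form $v^{i'j'}$ in it. So each list serves at most one pair $(i,j)$, and Lemma~\ref{lemlist} gives
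$$f+1\geq\big(J(M-1)+1\big)\lceil|R|/2\rceil(M-1)=\Omega(r^2m^2).$$
In particular $f\geq1$, so $f\geq(f+1)/2$. Together with Lemma~\ref{lemup}, this establishes the main result.

\begin{theorem}
\label{thmlp}
There is an absolute constant $c>0$ such that, for all $n\geq4$, $m\geq10$ and $1\leq r\leq n-1$, every linear formulation of RR-RS has size at least $c\,(rm^3+r^2m^2)$. For fixed $n\geq4$ and $1\leq r\leq n-1$, the minimum size of a linear formulation is $\Theta(m^3)$.
\end{theorem}

\section{Lower bound for layered networks}

Theorem~\ref{thmlp} does not determine the optimal dependence on $n$. For layered networks we can determine it, by the cut-and-paste argument familiar from communication complexity (see, e.g.,~\cite{KN97}).

Let $n$ be large and $r=\lceil n/2\rceil$. Fix an index $i$ with $n/4+1\leq i\leq3n/4$. We consider schemes in which every regular set has a single option, $\mathcal{T}_i$ is regular, and there are at most $n/8$ idle sets on each side of $\mathcal{T}_i$. Then $1\leq k\leq r$, and each side has at least $n/8$ regular sets. Let $\nu_1$ and $s_1$ be the number and the total weight of the regular sets before $\mathcal{T}_i$, and define $\nu_2$ and $s_2$ likewise for the sets after $\mathcal{T}_i$. We call $(\nu_1,s_1,w_i,\nu_2,s_2)$ the \emph{signature} of the scheme. It determines
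$$k=\nu_1+\nu_2+1-r\qquad\text{and}\qquad s=s_1+w_i+s_2.$$
The signature is \emph{primitive} if $k$ and $s$ are coprime.

\begin{lemma}
\label{lemnet}
In any layered network for RR-RS, the number of arcs entering $V_i$ is at least the number of primitive signatures.
\end{lemma}
\begin{proof}
Give each regular set $\mathcal{T}_j$ a \emph{label} $t_j\in[0,1]$. For its option put $a=w_jt_j^2$ and $b=1-2w_jt_j$, and subtract $r$ from $b$ if $j=i$. We use $U=8M+n$ in all these instances, so they share the same $K$ and $\Gamma$. With $\beta=k/s$ we have $\beta k=\beta^2\sum_{j\in R}w_j$, and Lemma~\ref{lemadv} yields
\begin{equation}
\label{squares}
\opt=K+\sum_{j\in R}w_jt_j^2+\beta\Big(k-2\sum_{j\in R}w_jt_j\Big)=K+\sum_{j\in R}w_j(\beta-t_j)^2.
\end{equation}
For each primitive signature, take one scheme with this signature and set all its labels to $k/s$. The resulting instance has optimal value $K$. Fix a shortest path for it.

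Suppose that the paths of two such instances use the same arc entering $V_i$. We mark the parameters of the second instance with primes. Exchange the sets $\mathcal{T}_1,\dots,\mathcal{T}_{i-1}$ between the two instances, and exchange the first $i-1$ arcs between the two paths. This produces two instances to which~\eqref{squares} applies, and paths for them of total length $2K$. By~\eqref{squares}, both new instances have optimal value exactly $K$, so in each of them all labels are equal to its own $\beta$. Therefore
$$\frac{k}{s}=\frac{k'}{s'}=\frac{k+\nu_1'-\nu_1}{s+s_1'-s_1}.$$
By primitivity, $(k,s)=(k',s')$ and $s$ divides $s_1'-s_1$. Since $0<s_1,s_1'<s$, we get $s_1=s_1'$ and then $\nu_1=\nu_1'$. Exchanging the sets after $\mathcal{T}_i$ instead shows that $s_2=s_2'$ and $\nu_2=\nu_2'$. Finally, $s=s'$ gives $w_i=w_i'$. So the two signatures coincide.
\end{proof}

We now count the primitive signatures. Each of $\nu_1$ and $\nu_2$ ranges over more than $n/8$ consecutive integers. Once they are fixed, each of $s_1$ and $s_2$ ranges over at least $n(M-1)/8$ consecutive integers, and $w_i$ takes $M$ values. Hence there are $\Omega(n^2M^2)$ triples $(\nu_1,s_1,w_i)$.

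For a fixed triple, $k$ runs through an interval $I\subseteq[n]$ of more than $n/8$ integers. Let $\varphi$ be Euler's function. As $k$ has at most $2\sqrt{k}$ divisors, inclusion--exclusion shows that any $L$ consecutive integers include at least $L\varphi(k)/k-2\sqrt{k}$ that are coprime to $k$. By the classical estimate $\sum_{k\leq x}\varphi(k)/k=6x/\pi^2+O(\log x)$, the triple extends to at least
$$\sum_{k\in I}\Big(\frac{n(M-1)}{8}\cdot\frac{\varphi(k)}{k}-2\sqrt{n}\Big)=\Omega(n^2M)$$
primitive signatures. Thus $\Omega(n^4m^3)$ arcs enter $V_i$, for each of $\Omega(n)$ indices $i$. In view of Lemma~\ref{lemup}, we arrive at the following theorem.

\begin{theorem}
\label{thmnet}
For all sufficiently large $n$, all $m\geq10$ and $r=\lceil n/2\rceil$, the minimum number of arcs in a layered network for RR-RS is $\Theta(n^5m^3)$.
\end{theorem}

The first-stage solution is forced in the instances used here. So Theorem~\ref{thmnet} describes a limit of the method, and it does not apply to algorithms that inspect the costs in order to prune or reorder the network.

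\section{Conditional lower bound on the running time}

In this section, we turn to arbitrary algorithms. SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability of CNF formulas with $p$ variables cannot be decided in $O(2^{(1-\varepsilon)p})$ time. We use the direct-OR theorem of Abboud, Bringmann, Hermelin and Shabtay in the following form.

\begin{lemma}[\cite{ABHS22}]
\label{lemor}
Assume SETH. For every $\varepsilon'>0$ there is $\delta>0$ such that no algorithm can decide in $O(L^{2-\varepsilon'})$ time whether at least one of $L$ given Subset Sum instances has a solution, where each instance has a target of value $O(L)$ and at most $\delta\log_2L$ numbers.
\end{lemma}

Fix $\varepsilon\in(0,1)$ and take $\delta$ for $\varepsilon'=\varepsilon/2$. Put $n=\lceil4\delta/\varepsilon\rceil+1$ and $r=n-1$. All sets will be regular, so $k=1$. Consider $L$ instances as in Lemma~\ref{lemor}, with targets $T_1,\dots,T_L\leq T=O(L)$. Split the numbers of each instance into $n-1$ blocks of at most $(\varepsilon/4)\log_2L+1$ numbers. Each block then has at most $2L^{\varepsilon/4}$ subset sums. Let $M=\max\{\lceil2L^{1+\varepsilon/4}\rceil,\,L+T+1\}$ and $m=5M$.

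For each instance $t\in[L]$ we create the following options.
\begin{itemize}
\item In $\mathcal{T}_i$ with $i<n$, there is an option of weight $3M+1+\sigma$ for every subset sum $\sigma\leq T$ of the $i$th block of instance $t$, including $\sigma=0$.
\item In $\mathcal{T}_n$, there is one option of weight $3M+1+t+T-T_t$.
\end{itemize}
All these options get the label $\ell(o)=n(3M+1)+T+t$. Each set has at most $M$ options and no weight exceeds $4M$, so we have defined a scheme. With $a(o)=nw(o)-2\ell(o)$ and $b(o)=\ell(o)^2$, Lemma~\ref{lemadv} gives
$$\opt=K+\min_{\pmb{o}}\ \frac{1}{s(\pmb{o})}\sum_{i\in[n]}\big(s(\pmb{o})-\ell(o_i)\big)^2.$$
The sum vanishes exactly when all options of $\pmb{o}$ come from the same instance $t$ and $s(\pmb{o})=n(3M+1)+T+t$. The latter equation says that the chosen subset sums add up to $T_t$. Hence $\opt=K$ if and only if one of the $L$ instances has a solution.

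We can take an integer $U=O(m^2)$, so the data are integers of value $O(m^4)$. They can be written down in time nearly linear in $m=O(L^{1+\varepsilon/4})$. An $O(m^{2-\varepsilon})$-time algorithm for RR-RS would thus decide the question in $O(L^{2-\varepsilon/2})$ time, contrary to Lemma~\ref{lemor}. This proves our last result.

\begin{theorem}
\label{thmseth}
Assume SETH. For every $\varepsilon>0$ there is a constant $n$ such that RR-RS with $n$ sets cannot be solved in $O(m^{2-\varepsilon})$ time, even if $r=n-1$ and all data are integers of value $O(m^4)$. In particular, RR-RS cannot be solved in $O(N^{2-\varepsilon})$ time, nor in $g(n)\,m^{2-\varepsilon}$ time for any function $g$.
\end{theorem}

We leave open where the best exponent of $m$ for general algorithms lies between $2$ and $3$. Theorem~\ref{thmlp} should not be read as evidence that it is $3$. For fixed $n$ and $\beta$, passing through one layer of $G$ amounts to a constant number of $(\min,+)$-convolutions of length $O(m)$, and for polynomially bounded integers these can now be computed in truly subquadratic time~\cite{AV26}.

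\end{document}
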